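# Dynamic Fluid Policy with Dependent Arrivals: A Sharp Forecasting Threshold for a Constant Optimality Gap in Smooth Non-Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online resource allocation over $n$ periods when the opportunities form an exogenous stochastic process that need not be independent, stationary, or Markov. The dynamic fluid policy re-solves a fluid relaxation using the current forecast of the remaining arrivals. We assume that demand is locally smooth and non-degenerate, and that relative forecast errors have order $\ell^{-\gamma}$ in every moment, where $\ell$ is the distance to the nearer end of the horizon. When the demand curves have Lipschitz slopes, the gap between this policy and the optimal online policy is $O(1)$ for $\gamma>1/4$, $O(\log n)$ for $\gamma=1/4$, and $O(n^{1-4\gamma})$ for $\gamma<1/4$. A long-memory multisecretary problem attains these rates. In that problem, every online policy loses $\Omega(n^{1-2\gamma})$ against the offline optimum, so a constant optimality gap can coexist with polynomial regret. If, in addition, the dependence is carried by an observed environment, an explicit inventory reserve restores a constant gap for every $\gamma>0$. The reserve can be computed with polynomially many calls to a simulator.

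*Subject classifications:* Online resource allocation, dynamic fluid policy, dependent arrivals, martingale duality, constant optimality gap.

## 1 Introduction

This paper concerns a decision maker who holds fixed inventories of $m$ resources for $n$ periods. One opportunity appears per period and offers a finite menu of actions, each with a reward and a resource requirement. The goal is to maximize expected total reward without overdrawing any inventory. We let the opportunities form a general exogenous process, possibly accompanied by side information. The state of the dynamic program then contains the whole history, so the optimal policy is typically out of reach even for one resource.

The usual remedy is to forecast and re-solve. In each period, the *dynamic fluid policy* replaces the remaining arrivals by their conditional expectation, solves the resulting fluid problem, and charges resources at its dual prices. It takes no account of how the forecast may later be revised.

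For i.i.d. arrivals under non-degeneracy conditions, Chen and Zhang (2026) prove that this policy is within a constant of the optimal online policy. They show that both value functions equal the fluid bound minus the same term $\Gamma\log n$, up to $O(1)$. Their argument uses a Bellman equation whose only state is inventory, together with a loss that can be computed to within a constant. Dependence removes both ingredients. It also raises the stakes, because persistent demand shocks can make the loss against the offline optimum polynomial in $n$. We ask how much of this loss an optimal policy can recover by anticipating forecast revisions.

We answer in terms of one exponent. Suppose that demand is locally smooth and non-degenerate, with Lipschitz slopes. Suppose also that every moment of the relative error in forecasting the remaining demand has order $\ell^{-\gamma}$, where $\ell$ is the distance to the nearer end of the horizon. We prove three results.

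1. The optimality gap of the dynamic fluid policy is at most $C\sum_{k\le n}k^{-4\gamma}$ (Theorem 4.1). It is therefore bounded whenever $\gamma>1/4$, with no further restriction on the dependence.
2. If the dependence is carried by an observed environment, re-solving with an explicit inventory reserve has a bounded gap for every $\gamma>0$ (Theorem 4.2). This *corrected fluid policy* needs polynomially many simulator calls.
3. The first bound is tight, and both results cover problems with polynomial regret (Theorem 4.3). For a stationary multisecretary problem with Hurst index $1-\gamma$, the orders are as follows.

| Forecast exponent | Offline minus optimal online | Gap of dynamic fluid policy | Gap of corrected policy |
|---|---|---|---|
| $1/4<\gamma<1/2$ | $\Theta(n^{1-2\gamma})$ | $O(1)$ | $O(1)$ |
| $\gamma=1/4$ | $\Theta(\sqrt n)$ | $\Theta(\log n)$ | $O(1)$ |
| $0<\gamma<1/4$ | $\Theta(n^{1-2\gamma})$ | $\Theta(n^{1-4\gamma})$ | $O(1)$ |

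The proofs never compute the optimal value or follow the optimal trajectory. Any nonnegative martingale of prices gives an upper bound on the online optimum. A policy that nearly exhausts its inventory falls short of this bound by roughly the squared distance between its prices and the martingale. Fluid prices fluctuate at first order in the forecast error, but we show that they differ from a martingale only at second order. The gap per period is therefore of fourth order. The reserve removes enough of the remaining price drift to make the gap summable.

Section 5 gives two applications, both under smoothness and non-degeneracy. With Markov-modulated arrivals, a policy that ignores the modulation is within a constant of the best policy that observes it. With an unknown arrival law, re-solving with the posterior predictive law is within a constant of the Bayes-optimal policy, uniformly over priors on a nonparametric class.

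Section 2 sets up the model, and Section 3 lists the assumptions. Section 4 states the theorems, and Section 5 applies them. Section 6 derives the upper bounds from six lemmas, and Section 7 concludes. The appendices contain the remaining proofs.

### 1.1 Related Literature

With independent arrivals, re-solving is well understood relative to fluid and offline benchmarks. Under non-degeneracy, its loss is bounded for finitely many types (Jasin and Kumar 2012) and logarithmic for continuous rewards (Lueker 1998, Bray 2025). Chen and Wang (2025) and Zhang (2026) treat degenerate problems.

**Comparison with Chen and Zhang (2026)** Wang and Wang (2022) obtain a constant gap to the optimal online policy for dynamic pricing. Chen and Zhang (2026) obtain one for the allocation model used here, and we take our question from them. Arlotto et al. (2026) show that a reoptimized knapsack policy and the optimal policy obey the same central limit theorem. All three papers assume independent arrivals. In the i.i.d. case, Theorem 4.1 recovers the gap bound of Chen and Zhang when their fluid Hessian is nonsingular and slack consumption is Lipschitz. We do not derive an expansion of the value itself.

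**Dependent Arrivals** Guarantees for correlated demand are mostly multiplicative or asymptotic (Ciocan and Farias 2012, Aouad and Ma 2022, Jiang 2023, Li et al. 2024). Closest to Theorem 4.2, Cetin et al. (2025) use recursive simulation to obtain an optimality gap $\varepsilon n$ under arbitrary correlations, at a cost per decision that is exponential in a power of $1/\varepsilon$. They need neither smoothness nor accurate forecasts, and they show that re-solving can have a linear gap in that generality. Under our additional assumptions, the gap falls from $\varepsilon n$ to a constant.

**Sources of the Method** Martingale bid prices appear in Akan and Ata (2009). Related dual bounds appear in Brown et al. (2010) and Brown and Zhang (2022). Spreading each surprise over the remaining periods, as in (4) below, follows Jasin (2014) and Bank et al. (2017). Fourth-order suboptimality of certainty equivalence is known for smooth unconstrained control with a fixed horizon and small noise (Fleming 1971, Messerer et al. 2024). Those results suggest our exponent but do not apply here, since our noise is not small, our horizon grows, and our constraints are hard.

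### 1.2 Notation and Terminology

Let $h_t=n-t+1$ be the number of periods left at the start of period $t$, and let $\ell_t=\min\{t,h_t\}$. Norms are Euclidean or spectral, and $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ depend only on $m$ and on the sets and constants named in the hypotheses, never on $n$ or $t$.

We write $X\prec x$ if $\|X\|_p\le C_p\,x$ for every $p\ge1$. This relation is preserved by sums, products, and conditional expectations. We write $X\prec k^{-\infty}$ if $X\prec k^{-\sigma}$ for every $\sigma>0$. For a sequence $M$, put $\Delta_tM=M_{t+1}-M_t$.

## 2 Problem Formulation and the Dynamic Fluid Policy

### 2.1 The Online Resource Allocation Problem

Information is described by a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{n+1}$ that actions do not affect. The $\sigma$-field $\mathcal G_t$ is what is known at the start of period $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

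The opportunity $\theta_t=(R_{a,t},\mathbf B_{a,t})_{a\in\mathcal A}$ is $\mathcal G_{t+1}$-measurable. Here $\mathcal A$ is finite, and action $a$ earns $R_{a,t}$ and consumes $\mathbf B_{a,t}\in\mathbb R^m_+$. Action $0$ earns and consumes nothing.

**Assumption 2.1.** Almost surely, $\|\mathbf B_{a,t}\|_\infty\le\bar b$ and $\mathbb E_t\max_aR_{a,t}\le\bar r$ for all $a$ and $t$.

A policy $\pi$ selects $\mathcal G_{t+1}$-measurable actions $a_t$. With $\mathbf Y_t=\mathbf B_{a_t,t}$ and a given initial inventory $\mathbf c_1=\mathbf c$, it must keep $\mathbf c_{t+1}=\mathbf c_t-\mathbf Y_t\ge\mathbf 0$. Its value is $V^\pi=\mathbb E\sum_tR_{a_t,t}$, and $V^{\rm OPT}=\sup_\pi V^\pi$. We write $V^{\rm OFF}$ for the expected optimal reward when all opportunities are seen in advance.

### 2.2 Fluid Relaxation and Demand Curves

For a law $\Psi$ on opportunities and a price vector $\lambda$, let
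$$\mathcal V_\Psi(\lambda)=\mathbb E_\Psi\max_a\{R_a-\lambda^{\rm T}\mathbf B_a\}.$$
The *demand curve* $\mathbf q_\Psi(\lambda)$ is the expected consumption of the maximizing action. Ties are always resolved by smallest index. The vector $-\mathbf q_\Psi(\lambda)$ is a subgradient of the convex function $\mathcal V_\Psi$. With inventory $\mathbf x$ per period, the dual of the fluid relaxation is
$$\min_{\lambda\ge0}\ \lambda^{\rm T}\mathbf x+\mathcal V_\Psi(\lambda).\tag{1}$$

Let $\Phi_t$ be the conditional law of $\theta_t$ given $\mathcal G_t$. The *forecast* is $\bar\Phi_t=h_t^{-1}\sum_{s\ge t}\mathbb E_t\Phi_s$. The demand curves of $\Phi_t$ and $\bar\Phi_t$ are denoted by $\mathbf q_t$ and $\bar{\mathbf q}_t$.

### 2.3 The Dynamic Fluid Policy

A *re-solving policy* has two $\mathcal G_t$-measurable inputs: a law $\hat\Phi_t$ obeying the bounds in Assumption 2.1, and a *reserve* $\hat D_t$, whose entries may have either sign. In period $t$, it measurably selects a solution $\lambda_t$ of (1) with $\Psi=\hat\Phi_t$ and $\mathbf x=(\mathbf c_t-\hat D_t)/h_t$. It sets $\lambda_t=0$ if no solution exists. It then takes the feasible action that maximizes $R_{a,t}-\lambda_t^{\rm T}\mathbf B_{a,t}$.

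The *dynamic fluid policy* uses $\hat\Phi_t=\bar\Phi_t$ and $\hat D_t=0$. Its value is $V^{\rm F}$.

## 3 The Non-Degeneracy and Forecast Conditions

Fix a nonempty set $\mathsf B\subseteq\{1,\dots,m\}$ of binding resources, and let $\mathsf S$ be its complement. Plain letters, such as $c_t$, $Y_t$, and $q_t$, denote the $\mathsf B$-coordinates of the corresponding bold vectors. A superscript $\mathsf S$ denotes the other coordinates. Prices and reserves in $\mathbb R^{\mathsf B}$ are extended by zeros.

Fix also a compact convex set $\Lambda\subset(0,\infty)^{\mathsf B}$, a radius $r>0$, and exponents $\alpha\in(0,1]$ and $\gamma\in(0,1/2)$. Let $\Lambda_r$ be the convex set of points whose closed $r$-ball lies in $\Lambda$.

**Assumption 3.1 (Local Smoothness).** There are constants $0<\kappa\le\bar\kappa$ such that, almost surely and for every $t$, the following hold on $\Lambda$. The curve $q_t^{\mathsf S}$ is $\bar\kappa$-Lipschitz, $q_t$ is continuously differentiable, and its negative Jacobian $H_t$ satisfies
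$$\kappa I\preceq H_t(\lambda)\preceq\bar\kappa I,\qquad\|H_t(\lambda)-H_t(\lambda')\|\le\bar\kappa\|\lambda-\lambda'\|^\alpha .$$

**Assumption 3.2 (Non-Degenerate Clearing Price).** There is a random vector $\lambda^\circ\in\Lambda_r$ such that
$$e_0:=\frac1n\Big\|\sum_tq_t(\lambda^\circ)-c\Big\|+\frac1n\Big\|\Big(\sum_tq^{\mathsf S}_t(\lambda^\circ)+rn\mathbf 1-c^{\mathsf S}\Big)^+\Big\|\prec n^{-\gamma}.$$

Thus some interior price approximately clears the binding resources and leaves the others slack. This price may depend on the entire path or on a latent parameter.

**Assumption 3.3 (Forecast Accuracy).** With $\bar H_t$ the negative Jacobian of $\bar q_t$,
$$e_t:=\sup_\Lambda\Big\|\frac1{h_t}\sum_{s\ge t}\mathbf q_s-\bar{\mathbf q}_t\Big\|+\sup_\Lambda\Big\|\frac1{h_t}\sum_{s\ge t}H_s-\bar H_t\Big\|\prec\ell_t^{-\gamma}.$$

Forecasts may be poor at the start, when little has been learned, and at the end, when little averaging remains.

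The last assumption is needed only for the corrected policy. It says that news about the future is carried by an environment, and that this news does not reveal whether the current decision is a near tie.

**Assumption 3.4 (Observed Environment).** There is a filtration $\mathcal E_t\subseteq\mathcal G_t$ such that:

1. $\Phi_t$ is $\mathcal E_t$-measurable, $\lambda^\circ$ is $\mathcal E_{n+1}$-measurable, and $\mathbb E_tX=\mathbb E[X\mid\mathcal E_t]$ for every integrable $\mathcal E_{n+1}$-measurable $X$.
2. The conditional law of $\theta_t$ given $\mathcal G_t\vee\mathcal E_{t+1}$ has a $\bar\kappa$-Lipschitz demand curve on $\Lambda$.

Given Assumption 3.1, this holds for doubly stochastic arrivals. There, an arbitrary observed process determines $\lambda^\circ$, its history up to $t$ determines $\Phi_t$, and the opportunities are independent draws from the laws $\Phi_t$ given its path.

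We consider only re-solving policies whose reserves lie in $\mathbb R^{\mathsf B}$ and whose input laws have demand curves $\hat{\mathbf q}_t$ that are continuous on $\Lambda$. For such a policy, put $\delta_t=\sup_\Lambda\|\hat{\mathbf q}_t-\bar{\mathbf q}_t\|$.

## 4 The Main Results

### 4.1 The Gap of the Dynamic Fluid Policy

**Theorem 4.1 (Optimality Gap under Dependence).** *Suppose Assumptions 2.1 and 3.1–3.3 hold, and let $\nu=(1+\alpha)\gamma$. Then*
$$V^{\rm OPT}-V^{\rm F}\le C\sum_{k=1}^nk^{-2\nu}.\tag{2}$$
*In particular, the gap is bounded uniformly in $n$ if $\nu>1/2$. The same bound holds for every re-solving policy with zero reserve and $\delta_t\prec\ell_t^{-\nu}$.*

### 4.2 The Corrected Fluid Policy

From now on, extend $q_t$ and $\bar q_t$ from $\Lambda$ to $\mathbb R^{\mathsf B}$ by composing them with the Euclidean projection onto $\Lambda$. For a martingale $\mu=(\mu_t)_{t\le n}$ in $\mathbb R^{\mathsf B}$, define
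$$W(\mu)=\sum_tq_t(\mu_t)-c,\qquad D_t(\mu)=\mathbb E_t\sum_{s\ge t}\big[q_s(\mu_s)-q_s(\mu_t)\big].\tag{3}$$
The first quantity is the excess demand under the prices $\mu$. The second is the expected consumption that is overlooked by freezing the price at $\mu_t$.

We next define a price adjustment that approximately absorbs a given excess demand. Let $t_0=\lceil\sqrt n\rceil$. For $t\ge t_0$, put $J_t=H_t(\mathbb E_{t_0}\lambda^\circ)$ and $K_t=\mathbb E_t\sum_{s\ge t}J_s$. For a random vector $W$, let $M=\mathcal MW$ be the martingale with
$$M_{t_0}=K_{t_0}^{-1}\mathbb E_{t_0}W,\qquad\Delta_tM=(K_t-J_t)^{-1}(\mathbb E_{t+1}W-\mathbb E_tW)\quad(t_0\le t<n),\tag{4}$$
and $M_t=\mathbb E_tM_{t_0}$ for $t<t_0$. Now iterate:
$$\mu^{(0)}_t=\mathbb E_t\lambda^\circ,\qquad\mu^{(k+1)}=\mu^{(k)}+\mathcal MW(\mu^{(k)}).\tag{5}$$
Let $k^*=\lceil(1-2\gamma)/(\alpha\gamma)\rceil$ and $\mu^*=\mu^{(k^*)}$. The *corrected fluid policy* is the re-solving policy with $\hat\Phi_t=\bar\Phi_t$ and $\hat D_t=D_t(\mu^*)$. Its value is $V^{\rm C}$.

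By a *simulator* we mean an oracle that continues the environment from any history, evaluates $q_s$, $H_s$, and $\lambda^\circ$ on the resulting path, and projects onto $\Lambda$.

**Theorem 4.2 (Constant Gap for Every Polynomial Forecast Rate).** *Suppose Assumptions 2.1 and 3.1–3.4 hold. Then $V^{\rm OPT}-V^{\rm C}\le C$ for all $n$. A constant gap is also achieved by a randomized implementation that makes polynomially many simulator calls and, in each period, solves (1) once for a mixture of polynomially many sampled laws. The degree of the polynomial in $n$ depends only on $\alpha$ and $\gamma$.*

### 4.3 Sharpness

Fix $\gamma\in(0,1/2)$. Let $(Z_t)_{t\in\mathbb Z}$ be independent standard normal variables, and set
$$\psi_k=(k+1)^{-1/2-\gamma},\qquad X_t=\sum_{k\ge0}\psi_kZ_{t-k},\qquad p_t=f(X_t),\qquad f=\frac{3+\tanh}4 .$$
The process $X$ is stationary with Hurst index $1-\gamma$. Given $Z$, the periods are independent. In period $t$, a request arrives with probability $p_t$. Its value is uniform on $[0,1]$, and accepting it uses one unit of a single resource. The inventory is $c=\lfloor3n/8\rfloor$, and $\mathcal G_t$ is generated by $(Z_s)_{s\le t}$ and $(\theta_s)_{s<t}$.

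**Theorem 4.3 (The Threshold Is Sharp).** *This problem satisfies Assumptions 2.1 and 3.1–3.4 with $\alpha=1$. As $n\to\infty$,*
$$V^{\rm OFF}-V^{\rm OPT}=\Theta(n^{1-2\gamma}),\qquad V^{\rm OPT}-V^{\rm F}=\begin{cases}O(1),&\gamma>1/4,\\ \Theta(\log n),&\gamma=1/4,\\ \Theta(n^{1-4\gamma}),&\gamma<1/4.\end{cases}$$

In this family, plain re-solving has a constant gap exactly when the unavoidable regret is $o(\sqrt n)$. The corrected policy keeps a constant gap for every regret exponent below one. We prove Theorem 4.3 in Appendix B.

## 5 Applications

### 5.1 Markov-Modulated Arrivals

Let a finite irreducible Markov chain be observed at the start of each period. Given its path, the opportunities are independent, with a law determined by the current state. Suppose that each state's law satisfies Assumptions 2.1 and 3.1. Suppose also that the stationary mixture $\Phi^\infty$ clears $c/n$ at a price $\lambda^\circ\in\Lambda_r$, with slack at least $r$ on $\mathsf S$.

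By the Poisson equation, the centered occupation counts over any interval equal a martingale with bounded increments plus a bounded term. Hence $e_0\prec n^{-1/2}$ and $e_t\prec h_t^{-1/2}$. The choice $\hat\Phi_t=\Phi^\infty$ also gives $\delta_t\le C/h_t$.

Apply Theorem 4.1 with $\gamma<1/2$ and $(1+\alpha)\gamma>1/2$. It follows that *re-solving as if arrivals were i.i.d. is within a constant of the optimal policy that observes the chain.*

### 5.2 Bayesian Learning with a Nonparametric Prior

Let a law $\Psi$ be drawn from a prior, and let the opportunities be i.i.d. from $\Psi$. Only the opportunities are observed. Suppose that, with common constants, almost every $\Psi$:

- satisfies Assumptions 2.1 and 3.1;
- has $q_\Psi$ bounded in $C^3(\Lambda)$;
- clears $c/n$ at a price $\lambda^\circ(\Psi)\in\Lambda_r$, with slack at least $r$ on $\mathsf S$.

Here $\bar\Phi_t=\Phi_t$ is the posterior predictive law, and it satisfies Assumption 3.1 with $\alpha=1$.

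For fixed $\lambda$, compare the posterior mean with the empirical mean using (7) below. This gives $\mathbf q_t(\lambda)-\mathbf q_\Psi(\lambda)\prec t^{-1/2}$. Taking a maximum over a $t^{-1/2}$-net costs a factor $Ct^{m/(2p)}$ in $L^p$. Since $p$ is arbitrary and the curves are Lipschitz, $\sup_\Lambda\|\mathbf q_t-\mathbf q_\Psi\|\prec t^{-0.45}$. The interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{2/3}\|g\|_{C^3}^{1/3}$ on $\Lambda$ then gives the rate $t^{-0.3}$ for the slopes.

Assumptions 3.2 and 3.3 therefore hold with $\gamma=0.3>1/4$. By Theorem 4.1, *the dynamic fluid policy is within a constant of the Bayes-optimal policy, and one constant serves for every prior on this class.*

## 6 Proof of Theorems 4.1 and 4.2

Assumptions 2.1 and 3.1–3.3 are in force throughout. We take $n\ge4$, since the gap of a re-solving policy never exceeds $\bar rn$. The lemmas are proved in Appendix A.

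### 6.1 Martingale Prices as a Certificate

A *price plan* is a martingale $\mu$ with $\mu_t-\lambda^\circ\prec\ell_t^{-\gamma}$. We extend all martingales by $\mu_{n+1}=\mu_n$. The score loss of a policy $\pi$ at a price $x\in\mathbb R^{\mathsf B}$ is
$$L_t(x)=\max_a\{R_{a,t}-x^{\rm T}B_{a,t}\}-(R_{a_t,t}-x^{\rm T}Y_t).$$
This function is nonnegative, convex, and $C$-Lipschitz. Put $\mathcal L(\pi,\mu)=\sum_t\mathbb EL_t(\mu_{t+1})$.

**Lemma 6.1 (Duality).** *For each price plan $\mu$, there is a number $U$ such that every policy satisfies*
$$\mathcal L(\pi,\mu)-C\le U-V^\pi\le\mathcal L(\pi,\mu)+C(1+\mathbb E\|c_{n+1}\|).$$
*Consequently, $V^{\rm OPT}-V^\pi\le\mathcal L(\pi,\mu)+C(1+\mathbb E\|c_{n+1}\|)$.*

### 6.2 First-Order Stability

Call a re-solving policy *stable* if $\delta_t+\|\hat D_t\|/h_t\prec\ell_t^{-\gamma}$. Let $A_t\in\mathcal G_t$ be the event that the slack prices vanish and
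$$\lambda_t\in\Lambda_{r/2},\qquad h_t\hat q_t(\lambda_t)+\hat D_t=c_t,\qquad\mathbf c_t\ge\bar b\mathbf 1 .$$
On $A_t$ every action is feasible, so $\mathbb E_t\mathbf Y_t=\mathbf q_t(\lambda_t)$.

**Lemma 6.2 (Stability).** *For a stable policy, $\mathbb 1_{A_t^c}\prec\ell_t^{-\infty}$, $\ \mathbb 1_{A_t}(\lambda_t-\lambda^\circ)\prec\ell_t^{-\gamma}$, and $c_t\prec h_t$.*

### 6.3 Constructing Price Plans

A $\mathcal G_{n+1}$-measurable vector $W$ has *order* $\beta$ if
$$W\prec n^{1-\beta}\qquad\text{and}\qquad W-\mathbb E_tW\prec h_t^{1-\beta}\quad(t\le n).$$
A higher order means a smaller imbalance. For any policy, put $\boldsymbol\eta_t=\mathbf Y_t-\mathbb E_t\mathbf Y_t$ and $\eta=\sum_t\eta_t$. By Azuma's inequality, $\eta$ has order $1/2$.

**Lemma 6.3 (Successive Correction).**

1. *The martingale $\mu^{(0)}$ is a price plan, and $W(\mu^{(0)})$ has order $\gamma$.*
2. *Let $\mu$ be a price plan, and suppose that $W=W(\mu)+\xi$ has order $\beta\in[\gamma,1)$ for some random vector $\xi$. Then $M=\mathcal MW$ satisfies $M_t\prec h_t^{-\beta}$, so $\mu+M$ is a price plan. Moreover, $W(\mu+M)+\xi$ has order $\beta'$ whenever $\beta'\le\beta+\alpha\gamma/2$ and $\beta'<1$.*

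The next lemma is the source of the second-order cancellation.

**Lemma 6.4 (Reserves).**

1. *Every price plan satisfies $D_t(\mu)\prec h_t\ell_t^{-\nu}$.*
2. *If two price plans satisfy $\mu_t-\mu'_t\prec\ell_t^{-1/2}$, then $D_t(\mu)-D_t(\mu')\prec h_t\ell_t^{-1/2-\alpha\gamma}$.*

### 6.4 Comparing a Re-Solving Policy with a Price Plan

Fix a stable policy $\pi$ and a price plan $\mu$. Put $u_t=\mathbb 1_{A_t}(\lambda_t-\mu_t)$.

**Lemma 6.5 (Tracking).** *Let $\beta\in[\gamma,1)$. If $W(\mu)+\eta$ has order $\beta$ and $\delta_t+\|\hat D_t-D_t(\mu)\|/h_t\prec\ell_t^{-\beta}$, then $u_t\prec\ell_t^{-\beta}$.*

**Lemma 6.6 (Score Loss).** *We have*
$$\mathcal L(\pi,\mu)\le C\Big(1+\sum_t\mathbb E\|u_t\|^2+\sum_{k\le n}k^{-4\gamma}\Big).$$
*The last sum can be omitted if Assumption 3.4 holds and $\mu=\mu'+M$, where $\mu'$ is a price plan adapted to $(\mathcal E_t)$ and $M_t\prec\ell_t^{-1/2}$.*

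### 6.5 Completion of the Proofs

*Proof of Theorem 4.1.* The policy is stable. Start from $\mu^{(0)}$ and apply Lemma 6.3(2) twice with $\xi=\eta$. This gives a price plan $\mu$ for which $W(\mu)+\eta$ has order $\nu<1$.

Since $\hat D_t=0$, Lemmas 6.4(1) and 6.5 yield $u_t\prec\ell_t^{-\nu}$. Lemma 6.6 and the inequality $2\nu\le4\gamma$ give $\mathcal L(\pi,\mu)\le C\sum_kk^{-2\nu}$. Finally, $\mathbb E\|c_{n+1}\|\le\mathbb E\|c_n\|\le C$ by Lemma 6.2. Lemma 6.1 proves (2). ∎

*Proof of Theorem 4.2.* We prove the bound for any re-solving policy with
$$\delta_t+\|\hat D_t-D_t(\mu^*)\|/h_t\prec1/n .$$
Appendix C shows that simulation achieves this accuracy.

By Lemma 6.3 with $\xi=0$, the martingale $\mu^*$ is a price plan and $W(\mu^*)$ has order $1/2$. By Assumption 3.4(1) and induction in (5), $\mu^*$ is adapted to $(\mathcal E_t)$. The policy is stable by Lemma 6.4(1).

Put $M=\mathcal M(W(\mu^*)+\eta)$ and $\mu=\mu^*+M$. By Lemma 6.3(2), $M_t\prec h_t^{-1/2}$ and $W(\mu)+\eta$ has order $\beta=(1+\alpha\gamma)/2$. Lemmas 6.4(2) and 6.5 give $u_t\prec\ell_t^{-\beta}$, and $2\beta>1$. The second part of Lemma 6.6 gives $\mathcal L(\pi,\mu)\le C$. Lemmas 6.1 and 6.2 finish the proof. ∎

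## 7 Conclusion

In smooth non-degenerate problems, the constant optimality gap of re-solving rests on forecast accuracy and does not require independence. With Lipschitz slopes, the critical forecast exponent is $1/4$. When an observed environment carries the dependence, finitely many corrections extend the guarantee to every positive exponent.

The results do not cover degenerate clearing prices or forecast errors that fail to decay. The constants depend on the number of resources, and the polynomial in Theorem 4.2 has high degree when $\gamma$ is small. We leave open whether an efficient policy can attain a constant gap below the threshold without Assumption 3.4.

## A Proofs for Section 6

### A.1 Preliminaries

Let $N=\lceil n/2\rceil$. Then $t_0\le N$, $h_t\ge n/2$ for $t\le N$, and $\ell_t=h_t$ for $t>N$. Splitting sums at $N$ gives, for $0<\sigma<1$,
$$\sum_{s\ge t}\ell_s^{-\sigma}\le Ch_t^{1-\sigma},\qquad\sum_{s<t}\frac{\ell_s^{-\sigma}}{h_s}\le Ch_t^{-\sigma}.\tag{6}$$
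For any $\mathcal G_t$-measurable $X'$,
$$\|X-\mathbb E_tX\|_p\le2\|X-X'\|_p.\tag{7}$$
For $w\in\Lambda_r$ and $x,x'\in\mathbb R^{\mathsf B}$,
$$\|q_t(x)-q_t(x')+H_t(w)(x-x')\|\le C\|x-x'\|\,(\|x-w\|+\|x'-w\|)^\alpha.\tag{8}$$
If $x,x'\in\Lambda$, this follows from Assumption 3.1. Otherwise the last factor is at least $r^\alpha$, and it follows because $q_t$ is Lipschitz. The same inequality holds for $\bar q_t$ and $\bar H_t$.

The *blocks from $t$* are the intervals $[\tau,\tau')$ obtained by starting at $\tau=t$, choosing $\tau'$ with $h_{\tau'}=\lceil h_\tau/2\rceil$, and repeating until $n$ is reached. The numbers $h_\tau$ decrease geometrically.

We use the Burkholder and Doob inequalities in the following form (Burkholder 1973). For a finite-dimensional martingale $M$ and $1<p<\infty$, these three quantities have comparable $L^p$ norms:
$$M_{\tau'}-M_\tau,\qquad\max_{\tau\le s\le\tau'}\|M_s-M_\tau\|,\qquad\Big(\sum_{\tau\le s<\tau'}\|\Delta_sM\|^2\Big)^{1/2}.$$
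We call the last one the square function of $M$ on $[\tau,\tau')$.

### A.2 Proof of Lemma 6.1

We first construct a $\Lambda$-valued martingale $\hat\mu$ with $\hat\mu_t-\mu_t\prec h_t^{-\infty}$.

Let $\chi(x)=x\mathbb 1\{\|x\|\le r/4\}$. Let $\check\mu_N$ be the projection of $\mu_N$ onto $\Lambda$, and set $\Delta_s\check\mu=\chi(\Delta_s\mu)-\mathbb E_s\chi(\Delta_s\mu)$ for $s\ge N$. For $t\ge N$, let $\hat\mu_t$ be $\check\mu_t$ stopped at the first time it lies outside $\Lambda_{r/2}$. The increments have norm at most $r/2$, so $\hat\mu_t\in\Lambda$. For $t<N$, set $\hat\mu_t=\mathbb E_t\hat\mu_N$.

Because $\mu$ is a price plan, Markov's inequality gives $\check\mu_N-\mu_N\prec n^{-\infty}$ and $\Delta_s\mu-\chi(\Delta_s\mu)\prec h_s^{-\infty}$ for $s\ge N$. Using $\mathbb E_s\Delta_s\mu=0$ and summing, we get
$$\max_{N\le s\le t}\|\check\mu_s-\mu_s\|\prec h_t^{-\infty}.$$
Stopping before $t$ requires either this maximum or some $\|\mu_s-\lambda^\circ\|$ with $N\le s<t$ to exceed $r/4$. The indicator of that event is $\prec h_t^{-\infty}$. Since $\mu_t\prec1$, this proves $\hat\mu_t-\mu_t\prec h_t^{-\infty}$ for $t\ge N$. Conditional expectations give the bound for $t<N$.

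Now define
$$U=\mathbb E\Big[\hat\mu_n^{\rm T}c+\sum_t\max_a\{R_{a,t}-\hat\mu_{t+1}^{\rm T}B_{a,t}\}\Big].$$
For any policy, $Y_t$ is $\mathcal G_{t+1}$-measurable, so $\mathbb E\hat\mu_{t+1}^{\rm T}Y_t=\mathbb E\hat\mu_n^{\rm T}Y_t$. Hence
$$U-V^\pi=\sum_t\mathbb EL_t(\hat\mu_{t+1})+\mathbb E\hat\mu_n^{\rm T}c_{n+1}.\tag{9}$$
The last term lies between $0$ and $C\,\mathbb E\|c_{n+1}\|$. Since $L_t$ is Lipschitz, the sum differs from $\mathcal L(\pi,\mu)$ by at most $C$. ∎

### A.3 Proof of Lemma 6.2

**Step 1. Local Solvability** Let $F$ be an average of some of the curves $q_s$. Let $\Psi$ be a law whose demand curve is continuous on $\Lambda$, with $\sup_\Lambda\|q_\Psi-F\|\le d$. Suppose that $\Lambda$ contains the closed ball around $w$ of radius
$$\varrho>(\|F(w)-x\|+d)/\kappa .$$
By strong monotonicity of $-F$, we have $(x-q_\Psi(\lambda))^{\rm T}(\lambda-w)>0$ on and just inside the boundary of this ball. The convex function $\lambda^{\rm T}x+\mathcal V_\Psi(\lambda)$ therefore increases from there along every ray from $w$.

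Its minimizers over $\mathbb R^{\mathsf B}_+$ thus exist, lie inside the ball, and satisfy $q_\Psi(\lambda)=x$. If $q_\Psi^{\mathsf S}(\lambda)<x^{\mathsf S}$ at one of them, the subgradient inequality shows that they are exactly the solutions of (1).

**Step 2. A Hindsight Price** By Assumption 3.2, there is a random vector $\mathbf v$ with $\|\mathbf v\|\le e_0+\|\sum_s\boldsymbol\eta_s\|/n$ such that
$$\tilde{\mathbf c}_t=\mathbf c_t-\sum_{s\ge t}\boldsymbol\eta_s+h_t\mathbf v$$
has the following property: $\tilde{\mathbf c}_1-\sum_s\mathbf q_s(\lambda^\circ)$ vanishes on $\mathsf B$ and is at least $rn$ on $\mathsf S$. Note that $\tilde{\mathbf c}_{t+1}=\tilde{\mathbf c}_t-\mathbb E_t\mathbf Y_t-\mathbf v$. Put
$$x_t=\|\mathbf v\|+e_t+\delta_t+\frac{1+\|\hat D_t\|+\|\sum_{s\ge t}\boldsymbol\eta_s\|}{h_t},\qquad\bar x_t=\sum_{s<t}\frac{x_s}{h_s}.$$
The hypotheses and (6) give $x_t+\bar x_t\prec\ell_t^{-\gamma}$.

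We claim that the following holds pathwise for a suitable constant $C_1$. If $C_1\bar x_t\le r/4$, there is a point $w_t$ with $\|w_t-\lambda^\circ\|\le C_1\bar x_t$ such that
$$\boldsymbol\zeta_t=\tilde{\mathbf c}_t-\sum_{s\ge t}\mathbf q_s(w_t)$$
vanishes on $\mathsf B$ and is at least $n(r-C_1\bar x_t)$ on $\mathsf S$. For $t=1$, take $w_1=\lambda^\circ$.

Suppose that $C_1\bar x_t\le r/4$ and $w_t$ has been found. Then $w_t\in\Lambda_{3r/4}$ and $\zeta^{\mathsf S}_t\ge\frac34rh_t$. Every coordinate of $q_s(w_t)$ is at least $\frac34\kappa r$, because demand stays nonnegative when the corresponding price rises by $3r/4$.

First let $x_t\le\varepsilon$, where $\varepsilon$ is a small constant independent of $C_1$. Apply Step 1 with $F=h_t^{-1}\sum_{s\ge t}q_s$, $\Psi=\hat\Phi_t$, $w=w_t$, and $\varrho=x_t/\kappa$. The slack margin at the resulting price is at least $3r/4-Cx_t>0$. Each coordinate of $\mathbf c_t/h_t$ is at least $\frac34r\min\{\kappa,1\}-x_t$, and $h_t\ge1/\varepsilon$. Thus $A_t$ occurs and $\|\lambda_t-w_t\|\le x_t/\kappa$. Consequently,
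$$\|\mathbb E_t\mathbf Y_t-\mathbf q_t(w_t)\|\le Cx_t .$$
If $x_t>\varepsilon$, this last bound holds because consumption is bounded.

In both cases, $\tilde{\mathbf c}_{t+1}-\sum_{s>t}\mathbf q_s(w_t)$ is within $Cx_t$ of $\boldsymbol\zeta_t$. Suppose that $t<n$ and $C_1\bar x_{t+1}\le r/4$. Apply Step 1 to the average of $\Phi_s$ over $s>t$, with $d=0$ and $x=\tilde c_{t+1}/h_{t+1}$. It gives a point $w_{t+1}$ within $C'x_t/h_t$ of $w_t$, and the ball used lies in $\Lambda$ provided $C_1\ge C'$. The slack coordinates of $\boldsymbol\zeta$ fall by at most $C''x_t\le C''nx_t/h_t$. Neither $C'$ nor $C''$ depends on $C_1$, so $C_1=\max\{C',C''\}$ proves the claim.

**Step 3. Conclusion** Let $G_t=\{C_1\bar x_t\le r/4,\ x_t\le\varepsilon\}$. Markov's inequality gives $\mathbb 1_{G_t^c}\prec\ell_t^{-\infty}$. On $G_t$, the event $A_t$ occurs, $\|\lambda_t-\lambda^\circ\|\le C(x_t+\bar x_t)$, and $\|c_t\|\le C_2h_t$. Since $\Lambda$ is bounded, the first two assertions follow.

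Assumption 3.2 gives $\|c\|\le Cn$. We may therefore enlarge $C_2$ so that $\|c_s\|\le C_2h_s$ on every path for $s\le N$. If $\|c_t\|>C_2h_t$, let $s$ be the first period with $\|c_s\|>C_2h_s$. Then $s>N$, the event $G_s$ fails, and $\|c_t\|\le\|c_{s-1}\|\le2C_2h_s$. Therefore
$$\|c_t\|\le C_2h_t+2C_2\sum_{N<s\le t}h_s\mathbb 1_{G_s^c}\prec h_t.\qquad∎$$

### A.4 Proof of Lemma 6.3

**Proof of Part 1.** The curve $F=n^{-1}(\sum_{s<t}q_s+h_t\bar q_t)$ is $\mathcal G_t$-measurable, and $\|F(\lambda^\circ)-c/n\|\le e_0+e_t$. Let $\lambda'$ be a $\mathcal G_t$-measurable minimizer of $\|F-c/n\|$ on $\Lambda$. Strong monotonicity gives $\kappa\|\lambda'-\lambda^\circ\|\le2(e_0+e_t)$. By (7), $\mu^{(0)}$ is a price plan.

Assumption 3.2 and (6) now give $W(\mu^{(0)})\prec n^{1-\gamma}$. This also gives the required conditional bound for $t\le N$. For $t>N$, use (7) together with
$$\Big\|\sum_{s\ge t}q_s(\mu^{(0)}_s)-h_t\bar q_t(\mu^{(0)}_t)\Big\|\le\bar\kappa\sum_{s\ge t}\|\mu_s^{(0)}-\mu_t^{(0)}\|+h_te_t\prec h_t^{1-\gamma}.$$

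**Proof of Part 2.** We have $M_{t_0}\prec n^{-\beta}$ and $K_s-J_s\succeq\kappa h_{s+1}I$. On any block $[\tau,\tau')$ with $\tau\ge t_0$, the square function of $(\mathbb E_sW)$ is $\prec h_\tau^{1-\beta}$. Hence the square function of $M$ there is $\prec h_\tau^{-\beta}$. Summing over the blocks from $t_0$ gives $\max_{s\le t}\|M_s\|\prec h_t^{-\beta}$.

For $s\ge t_0$, put $T_s=\mathbb E_s\sum_{i\ge t_0}J_i$, so that $K_{s+1}=K_s-J_s+\Delta_sT$. By (4),
$$J_sM_s=K_sM_s-K_{s+1}M_{s+1}+(\mathbb E_{s+1}W-\mathbb E_sW)+(\Delta_sT)M_{s+1}.$$
Summing and using $K_n=J_n$ gives
$$\sum_{s\ge t_0}J_sM_s=\mathbb E_nW+\sum_{t_0\le s<n}(\Delta_sT)M_{s+1}.$$
Set $J_s=0$ for $s<t_0$ and $\varepsilon_s=q_s(\mu_s+M_s)-q_s(\mu_s)+J_sM_s$. Then
$$W(\mu+M)+\xi=(W-\mathbb E_nW)+\sum_s\varepsilon_s-\sum_{t_0\le s<n}(\Delta_sT)M_{s+1}.\tag{10}$$
The first term is $\prec1$, and the terms with index $s$ are $\mathcal G_{s+1}$-measurable. By (7), it suffices to show that the part of each sum with $s\ge t$ is $\prec h_t^{1-\beta'}$ for every $t$.

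For $s\ge t_0$, we have $\ell_s\ge h_s^{1/2}$ and $\mathbb E_{t_0}\lambda^\circ-\lambda^\circ\prec h_s^{-\gamma/2}$. Hence (8) gives $\varepsilon_s\prec h_s^{-\beta-\alpha\gamma/2}$. The terms with $s<t_0$ total $\prec n^{1/2-\beta}\le n^{1-\beta'}$, and they occur only when $h_t\ge n/2$. This handles the first sum.

On a block with $\tau\ge t_0$, we have $\|T_n-T_\tau\|\le h_\tau e_\tau$. So the square function of $T$ on the block is $\prec h_\tau^{1-\gamma/2}$. Write
$$(\Delta_sT)M_{s+1}=(\Delta_sT)M_s+(\Delta_sT)\Delta_sM .$$
Apply Burkholder's inequality to the first part and Cauchy–Schwarz to the second. The block contributes $\prec h_\tau^{1-\gamma/2-\beta}\le h_\tau^{1-\beta'}$. Summing over the blocks from $\max\{t,t_0\}$ handles the second sum. ∎

### A.5 Proof of Lemma 6.4

Fix $t$, and put $k_s=\min\{t,h_s\}$ for $s\ge t$. For Part 2, let $\beta=1/2$. For Part 1, let $\beta=\gamma$ and take $\mu'_s=\mu_t$ for $s\ge t$, so that $D_t(\mu')=0$.

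In both cases, $M_s=\mu_s-\mu'_s$ is a martingale for $s\ge t$, and $M_s\prec k_s^{-\beta}$. Put $w=\mathbb E_t\lambda^\circ\in\Lambda_r$. Both $\mu_s-w$ and $\mu'_s-w$ are $\prec k_s^{-\gamma}$. By (8),
$$D_t(\mu)-D_t(\mu')+\mathbb E_t\sum_{s\ge t}H_s(w)(M_s-M_t)\prec\sum_{s\ge t}k_s^{-\beta-\alpha\gamma}\le Ch_t\ell_t^{-\beta-\alpha\gamma}.$$

Let $T=\sum_{s\ge t}H_s(w)$. Since $H_s(w)$ is $\mathcal G_s$-measurable and $M$ is a martingale, the conditional expectation in the last display equals
$$\mathbb E_t[T(M_n-M_t)]=\sum_{[\tau,\tau')}\mathbb E_t\big[(T-\mathbb E_\tau T)(M_{\tau'}-M_\tau)\big],$$
where the sum is over the blocks from $t$. Because $\|T-\mathbb E_\tau T\|\le h_\tau e_\tau$, each term is $\prec h_\tau k_\tau^{-\gamma-\beta}$. Since $\gamma+\beta<1$, the total is $\prec h_t\ell_t^{-\gamma-\beta}$. ∎

### A.6 Proof of Lemma 6.5

Lemma 6.2 gives $u_t\prec\ell_t^{-\gamma}$. Suppose that $u_t\prec\ell_t^{-\sigma}$ for all $t$. We prove the same bound with $\sigma'=\min\{\beta,\sigma+\alpha\gamma\}$. Finitely many repetitions then give the lemma.

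Let $W=W(\mu)+\eta$. Since $c=c_t+\sum_{s<t}(\mathbb E_sY_s+\eta_s)$,
$$\mathbb E_tW=\sum_{s<t}\big[q_s(\mu_s)-\mathbb E_sY_s\big]+\big[h_t\bar q_t(\mu_t)+D_t(\mu)-c_t\big].\tag{11}$$
Put $H_s^\circ=H_s(\lambda^\circ)$ and $K_t^\circ=\sum_{s\ge t}H_s^\circ$. We claim that
$$q_s(\mu_s)-\mathbb E_sY_s-H_s^\circ u_s\prec\ell_s^{-\sigma'},\qquad h_t\bar q_t(\mu_t)+D_t(\mu)-c_t-K_t^\circ u_t\prec h_t\ell_t^{-\sigma'}.$$
On $A_s$, the first bound is (8) with $w=\lambda^\circ$. On $A_t$, the second follows by substituting $c_t=h_t\hat q_t(\lambda_t)+\hat D_t$ and using the hypothesis, (8), and $\|h_t\bar H_t(\lambda^\circ)-K^\circ_t\|\le h_te_t$. Off these events, both bounds follow from Lemma 6.2.

On the left of (11), write
$$\mathbb E_tW=(\mathbb E_tW-W)+h_tW/n+\sum_{s<t}W/n .$$
Since $W$ has order $\beta$ and $K_t^\circ\succeq\kappa h_tI$, we obtain
$$\sum_{s<t}H_s^\circ u_s+K_t^\circ u_t=K_t^\circ f_t+\sum_{s<t}g_s,\qquad f_t,g_t\prec\ell_t^{-\sigma'}.$$
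Set $z_t=u_t-f_t$. Then $z_1=0$, and subtracting consecutive equations gives $K^\circ_{t+1}\Delta_tz=g_t-H_t^\circ f_t$. By (6),
$$\|u_t\|\le\|f_t\|+C\sum_{s<t}\frac{\|f_s\|+\|g_s\|}{h_s}\prec\ell_t^{-\sigma'}.\qquad∎$$

### A.7 Proof of Lemma 6.6

The chosen action has nonnegative reward, so $L_t(\mu_{t+1})\le\max_aR_{a,t}+C\|\mu_{t+1}\|$. By Assumption 2.1 and Lemma 6.2, the events $A_t^c$ contribute at most $C$ in total.

Let $\mathcal H=\mathcal G_t$ for the first assertion and $\mathcal H=\mathcal G_t\vee\mathcal E_{t+1}$ for the second. Let $y_t(x)$ be the binding consumption of the unconstrained best action at price $x$. On $A_t$,
$$L_t(\lambda_t+v)\le v^{\rm T}\big(y_t(\lambda_t)-y_t(\lambda_t+v)\big).$$
Hence $\mathbb E[L_t(\lambda_t+v)\mid\mathcal H]\le C\|v\|^2$ on $A_t$ for every $\mathcal H$-measurable $v$. For $\|v\|\le r/2$ this uses the Lipschitz demand curve, and otherwise it uses bounded consumption.

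Suppose that $\|\mu_{t+1}-\lambda_t\|\le X+X'$ on $A_t$, where $X,X'\ge0$ and $X$ is $\mathcal H$-measurable. Fix $\omega>0$. A convex function on a cube is maximized at a vertex, and $L_t$ is nonnegative and Lipschitz. So, on $A_t$,
$$L_t(\mu_{t+1})\le\sum_{\epsilon\in\{\pm1\}^{\mathsf B}}L_t\big(\lambda_t+(X+\omega)\epsilon\big)+C(X'-\omega)^+ .$$
It follows that
$$\mathbb E[\mathbb 1_{A_t}L_t(\mu_{t+1})]\le C\big(\mathbb EX^2+\omega^2+\mathbb EX'^2/\omega\big).\tag{12}$$

Next, let $M$ be any martingale with $M_t-\xi\prec\ell_t^{-\sigma}$ for some random vector $\xi$. The set $\{t:2^j\le\ell_t<2^{j+1}\}$ consists of at most two intervals. By orthogonality, the sum of $\mathbb E\|\Delta_tM\|^2$ over this set is at most $C2^{-2\sigma j}$. With $\omega_t=\ell_t^{-(1+2\sigma)/3}$, this gives
$$\sum_t\Big(\omega_t^2+\frac{\mathbb E\|\Delta_tM\|^2}{\omega_t}\Big)\le C\sum_{j\ge0:\,2^j\le n}2^{j(1-4\sigma)/3}.\tag{13}$$

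For the first assertion, use (12) with $X=\|u_t\|$ and $X'=\|\Delta_t\mu\|$, and use (13) with $\sigma=\gamma$. The right side of (13) is bounded if $\gamma>1/4$. Otherwise it is at most $C\sum_j2^{j(1-4\gamma)}\le C\sum_{k\le n}k^{-4\gamma}$.

For the second assertion, take $X=\|u_t\|+\|\Delta_t\mu'\|$, $X'=\|\Delta_tM\|$, and $\sigma=1/2$. It remains to note that $\sum_t\mathbb E\|\Delta_t\mu'\|^2=\mathbb E\|\mu_n'-\mu'_1\|^2\le C$. ∎

## B Proof of Theorem 4.3

In this appendix, $n$ is large and $\epsilon$ denotes positive constants that depend only on $\gamma$.

### B.1 Verification of Assumptions

Take $\Lambda=[1/4,3/4]$, $r=1/4$, $\lambda^\circ=1/2$, and $\mathcal E_t=\sigma(Z_s:s\le t)$. On $\Lambda$, we have $q_t(\lambda)=p_t(1-\lambda)$ with $1/2<p_t<1$. Assumptions 2.1, 3.1, and 3.4 follow.

Since $\operatorname{Cov}(X_0,X_k)\le C(k+1)^{-2\gamma}$, the sum $\sum_{s\ge t}X_s$ has standard deviation at most $Ch_t^{1-\gamma}$. The partial derivatives of $\sum_{s\ge t}p_s$ in $Z$ lie between zero and those of $\sum_{s\ge t}X_s$. So $\sum_{s\ge t}p_s$ is a $Ch_t^{1-\gamma}$-Lipschitz function of $Z$. Gaussian concentration gives
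$$\sum_{s\ge t}(p_s-3/4)\prec h_t^{1-\gamma}.$$
This proves Assumptions 3.2 and 3.3. Theorem 4.1 then gives the upper bounds on $V^{\rm OPT}-V^{\rm F}$.

### B.2 Lower Bound on the Gap

Put $P_t=\mathbb E_t\sum_{s\ge t}p_s$ and $z_t=c_t/P_t$, where $c_t$ is the inventory under the dynamic fluid policy. That policy accepts exactly the requests whose value exceeds $\lambda_t=(1-z_t)^+$.

**Reduction to the Price Drift** Let $\mu=\mu^*+M$ be the price plan constructed for the corrected policy in Section 6.5. Its number $U$ in Lemma 6.1 satisfies $U\le V^{\rm C}+C\le V^{\rm OPT}+C$. Apply the left inequality of that lemma to the dynamic fluid policy:
$$V^{\rm OPT}-V^{\rm F}\ge\sum_t\mathbb EL_t(\mu_{t+1})-C.$$

Let $\tilde\mu_t$ be the projection of $\mu_t$ onto $[0,1]$. Let $I_t$ indicate that a request arrives with a value $v_t$ between $\lambda_t$ and $\tilde\mu_t$. Then
$$L_t(\mu_{t+1})\ge I_t\big(|v_t-\tilde\mu_t|-|\Delta_t\mu|\big).$$
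Moreover,
$$\mathbb E_t[I_t|v_t-\tilde\mu_t|]\ge\tfrac14(\lambda_t-\tilde\mu_t)^2,\qquad\mathbb E[I_t\mid\mathcal G_t\vee\mathcal E_{t+1}]\le|\lambda_t-\tilde\mu_t|.$$
With $\omega_t=\ell_t^{-2/3}$, we have $|\Delta_t\mu|\le|\Delta_t\mu^*|+\omega_t+|\Delta_tM|^2/\omega_t$. Combining these bounds gives
$$\mathbb EL_t(\mu_{t+1})\ge\tfrac18\mathbb E(\lambda_t-\tilde\mu_t)^2-2\,\mathbb E(|\Delta_t\mu^*|+\omega_t)^2-\mathbb E|\Delta_tM|^2/\omega_t .$$
The subtracted terms have a bounded sum, by orthogonality and (13) with $\sigma=1/2$.

Since $\mu$ is a price plan, $\mathbb E\tilde\mu_t=\mathbb E\mu_1+O(\ell_t^{-2})$. By Lemma 6.2, $\mathbb E\lambda_t=1-\mathbb Ez_t+O(\ell_t^{-2})$. With $b=1-\mathbb E\mu_1$, Jensen's inequality gives
$$V^{\rm OPT}-V^{\rm F}\ge\tfrac1{16}\sum_t(\mathbb Ez_t-b)^2-C.\tag{14}$$

**Size of the Drift** Let $t<n$. Given $\mathcal G_t$, the variables $c_{t+1}$ and $P_{t+1}$ are independent, and
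$$\mathbb E_tc_{t+1}\ge c_t-p_tz_t=z_t\,\mathbb E_tP_{t+1}.$$
For a positive variable $P$ with mean $\bar P$, we have $\bar P\,\mathbb E[1/P]-1=\mathbb E[(P-\bar P)^2/(\bar PP)]$. Since $P_{t+1}\le h_t$, it follows that
$$\mathbb E_tz_{t+1}\ge z_t\Big(1+\frac{\operatorname{Var}(P_{t+1}\mid\mathcal G_t)}{h_t^2}\Big).$$
By Cauchy–Schwarz and Gaussian integration by parts,
$$\mathbb E\operatorname{Var}(P_{t+1}\mid\mathcal G_t)\ge\big(\mathbb E[Z_{t+1}P_{t+1}]\big)^2=\Big(\mathbb Ef'(X_0)\sum_{k=0}^{h_t-2}\psi_k\Big)^2\ge\epsilon h_t^{1-2\gamma}.$$
On $A_t$ we have $z_t\ge3/8$. Hence $\mathbb Ez_{t+1}-\mathbb Ez_t\ge\epsilon h_t^{-1-2\gamma}-\mathbb P(A_t^c)$.

By Lemma 6.2, there is a constant $\underline h$ such that the last term is at most half of the first whenever $\underline h\le h_t\le n/2$. So, for $\underline h\le h\le n/4$, the values of $\mathbb Ez_t$ with $h$ and with $2h$ periods left differ by at least $\epsilon h^{-2\gamma}$. Each period occurs in at most two such pairs. Thus (14) gives
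$$V^{\rm OPT}-V^{\rm F}\ge\epsilon\sum_{\underline h\le h\le n/4}h^{-4\gamma}-C .$$
This is the required lower bound for $\gamma\le1/4$.

### B.3 Regret against the Offline Optimum

**Upper Bound** With the constant price $\hat\mu=1/2$, the number $U$ in (9) also bounds $V^{\rm OFF}$, by pathwise weak duality. By (9) and Lemma 6.2,
$$V^{\rm OFF}-V^{\rm OPT}\le V^{\rm OFF}-V^{\rm F}\le\tfrac12\sum_t\mathbb E(\lambda_t-\tfrac12)^2+C\le Cn^{1-2\gamma}.$$

**Lower Bound** Put $P=\sum_tp_t$, $z^\circ=c/P\le3/4$, and $F=\mathbb E[c-c^2/(2P)]$. If $k$ requests arrive, the $j$th largest value has mean $(1-j/(k+1))^+$. Also,
$$\mathbb E\Big[\frac1{k+1}\,\Big|\,Z\Big]=\int_0^1\prod_t(1-p_tx)\,dx\le\frac1P .$$
Therefore $V^{\rm OFF}\ge\mathbb E[c-c(c+1)/(2P)]\ge F-1/2$.

Now consider any online policy. Let $\zeta_t$ be its probability of accepting an arriving request, given $\mathcal G_t$ and $Z_{t+1}$. The later $Z_s$ are independent of $\mathcal G_{t+1}$. So, given $\mathcal G_t$ and all of $Z$, the expected consumption in period $t$ is $p_t\zeta_t$ and the expected reward is at most $p_t(\zeta_t-\zeta_t^2/2)$. Adding the nonnegative term $(1-z^\circ)c_{n+1}$ and completing the square gives
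$$V^\pi\le F-\tfrac12\,\mathbb E\sum_tp_t(\zeta_t-z^\circ)^2.$$

Let $G$ be the sum of $Z_s$ over $n/2<s\le3n/4$, scaled to unit variance. For each such $s$, integration by parts gives
$$-\mathbb E[Z_sz^\circ]=\mathbb E\Big[\frac c{P^2}\sum_{i=s}^n\psi_{i-s}f'(X_i)\Big]\ge\epsilon n^{-1/2-\gamma}.$$
For $t\le n/4$, the variable $G$ is independent of $\zeta_t$. Hence
$$\mathbb E(\zeta_t-z^\circ)^2\ge(\mathbb E[Gz^\circ])^2\ge\epsilon n^{-2\gamma}.$$
Summing over these periods gives $V^{\rm OFF}-V^{\rm OPT}\ge\epsilon n^{1-2\gamma}-1/2$. ∎

## C Simulation of the Corrected Policy

Replace every conditional expectation in (3)–(5) by an average over $Q$ independent continuations of the environment. On each continuation, estimate the previous iterate recursively. Estimate $K_t-J_t$ directly as $\mathbb E_t\sum_{s>t}J_s$.

The estimate of $\mathbb E_{t_0}\lambda^\circ$ lies in $\Lambda_r$. Every inverted matrix has eigenvalues at least $\kappa$, and every excess demand has norm at most $Cn$. The following error bounds therefore hold uniformly over histories.

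Suppose that the estimates of $\mu^{(k)}_t$ have error $\prec\varepsilon_k$, where $\varepsilon_0=Q^{-1/2}$. Then the estimates of $\mathbb E_tW(\mu^{(k)})$ have error $\prec n(\varepsilon_k+Q^{-1/2})$. By Hölder continuity of $H_s$, the matrices have error $\prec nQ^{-\alpha/2}$. Formula (4) has at most $n$ terms, so we may take
$$\varepsilon_{k+1}=n^2\varepsilon_k+n^3Q^{-\alpha/2}.$$
It follows that $\|\hat D_t-D_t(\mu^*)\|/h_t\prec n^{3k^*}Q^{-\alpha/2}$.

Let $\hat\Phi_t$ be the average of $h_t^{-1}\sum_{s\ge t}\Phi_s$ over $Q$ continuations. The demand curves are bounded and Lipschitz on $\Lambda$. Hoeffding's inequality on a $Q^{-1/2}$-net therefore gives $\delta_t\prec\sqrt{(\log Q)/Q}$.

With $Q=\lceil n^{(6k^*+3)/\alpha}\rceil$, both errors are $\prec1/n$. The recursion has depth $O(k^*)$, and its branching is polynomial in $n$ and $Q$. The total number of calls is thus polynomial in $n$, with degree depending only on $\alpha$ and $\gamma$.

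Finally, include the simulation seeds in $\mathcal G_1$. They are independent of the arrivals, so the assumptions remain valid and $V^{\rm OPT}$ does not decrease. The argument in Section 6.5 applies, which completes the proof of Theorem 4.2. ∎
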